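# When Averaging Eigenvectors Never Hurts: The Exact Region of Geodesic Convexity for PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when averaging estimates of a leading eigenspace explains at least as much variance as picking one of them at random. For any symmetric matrix with a positive eigengap, and in any rank, we prove that the set where the Riemannian Hessian of the PCA objective is positive definite is itself geodesically convex. It is therefore the largest open region of convexity. The regions known before were balls that shrink with the relative eigengap.

On this set, geodesic averaging never loses, in any rank. In rank one the same holds for sign-fixed averaging, and we classify the distance-weighted means with this property. No deterministic rule that ignores the matrix can extend the guarantee to a larger open set. We apply the results to one-shot averaging when local matrices are within half the eigengap, and to the distributed method CEDRE after a warm start.

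## 1. Introduction

In distributed principal component analysis (PCA), a server receives $K$ estimates of an eigenvector and must return one. The method CEDRE (Huang & Pan, 2020) offers three choices: pick an estimate at random (option I), fix signs and average (option II), or average along geodesics (option III).

Averaging uses the work of every machine, yet it has the weaker guarantees. Let $\lambda_1$ be the leading eigenvalue and $\delta$ the eigengap. Lemma 6 of Huang and Pan shows that option II does not increase the mean squared sine of the error, for inputs within $45^\circ$ of the solution. Converting this to the objective costs them a factor $\lambda_1/\delta$. For option III, they assume that all local outputs stay in a ball of radius about $\sqrt{\delta/\lambda_1}$, where their Lemma 7 gives convexity.

This raises a question: *on exactly which set is averaging never worse than a random pick?* A necessary condition is that the Hessian be positive semidefinite. For a general function this is far from sufficient, because the geodesic between two such points may cross a region where the Hessian is indefinite. We show that for PCA it never does. Our contributions are as follows.

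- We identify the largest open region of geodesic convexity, in every rank (Theorem 1).
- We prove that options II and III lose nothing on this whole region, and treat higher ranks (Theorems 3 and 4).
- We prove that no deterministic rule that ignores the matrix can enlarge the region (Theorem 5).
- For CEDRE with full local gradients, we remove the factor $\lambda_1/\delta$ and replace the assumptions on the trajectory by one on the starting point (Theorem 6).

## 2. Preliminaries

Let $A$ be a real symmetric $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_i$. Fix $1\le r<d$, and assume throughout that $\delta=\lambda_r-\lambda_{r+1}>0$. Let $\mathcal M$ be the Grassmann manifold of rank-$r$ orthogonal projectors. The objective is
$$F(P)=-\tfrac12\operatorname{tr}(AP),$$
with minimum $F^*$. For $r=1$ we identify $ww^\top$ with the unit vectors $\pm w$. We write $\rho(u)=u^\top Au$.

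In an orthonormal basis adapted to $\operatorname{ran}P\oplus\ker P$, write
$$A=\begin{pmatrix}B&R^\top\\ R&C\end{pmatrix},\qquad \beta(P)=\lambda_{\min}(B),\quad \gamma(P)=\lambda_{\max}(C). \tag{1}$$
The eigenvalues of $B$ are the Ritz values. Let $\Phi_j(P)$ be the sum of the $j$ smallest, so that $\Phi_1=\beta$ and $\Phi_r=-2F$.

The smallest eigenvalue of the Riemannian Hessian of $F$ is $\sigma=\beta-\gamma$ (Appendix A). Define
$$\mathcal S=\{P\in\mathcal M:\ \sigma(P)>0\}.$$
A subspace lies in $\mathcal S$ when every direction in it has more variance than every direction orthogonal to it.

An *averaging rule* is a deterministic map $(P_1,\dots,P_K)\mapsto\bar P$ that does not depend on $A$. It is *lossless* on a set if
$$F(\bar P)\le\frac1K\sum_{k=1}^K F(P_k) \tag{2}$$
for all inputs in that set. The right side is the expected value under option I. We consider four rules.

- **Sign-fixed average** ($r=1$, option II). Normalize $\sum_k\operatorname{sign}(w_k^\top w_1)w_k$.
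- **Geodesic average** (option III). Start at $P_1$. For $k=2,\dots,K$, move a fraction $1/k$ along the shortest geodesic to $P_k$.
- **Projector average.** Take the leading rank-$r$ eigenspace of $\sum_kP_k$.
- **Procrustes average.** Choose orthonormal bases $W_k$ with $W_1^\top W_k$ symmetric positive semidefinite, and take the column space of $\sum_kW_k$.

## 3. The Region of Geodesic Convexity

**Theorem 1.**

1. *Any two points of $\mathcal S$ are joined by a unique shortest geodesic of $\mathcal M$, and it lies in $\mathcal S$.*
2. *Along geodesics in $\mathcal S$, the function $F$ is strictly convex, and $\sigma,\Phi_1,\dots,\Phi_r$ are concave.*
3. *Every open set on which the Hessian of $F$ is positive semidefinite is contained in $\mathcal S$.*

The next lemma gives two tests for membership. Neither involves the rank or the ratio $\lambda_1/\delta$.

**Lemma 1.** *Let $\mu_0=(\lambda_r+\lambda_{r+1})/2$.*

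1. *If $F(P)-F^*<\delta/4$, then $\gamma(P)<\mu_0<\beta(P)$.*
2. *Let $A'$ be symmetric with $\|A'-A\|_2\le a<\delta/2$, and let $P$ project onto its leading rank-$r$ eigenspace. Then $\beta(P)-\mu_0$ and $\mu_0-\gamma(P)$ are both at least $\frac12\sqrt{\delta^2-4a^2}$.*

For example, when $r=1$, the set $\mathcal S$ extends $45^\circ$ from $v_1$ towards $v_2$, however small $\delta/\lambda_1$ is.

The concavity of $\sigma$ has a geometric cause that is shared by other manifolds.

**Theorem 2.** *Let $\mathcal N$ be a compact submanifold of Euclidean space with parallel second fundamental form and nonnegative sectional curvature. Let $\sigma$ be the smallest Hessian eigenvalue of a linear function restricted to $\mathcal N$. Then $\sigma$ is concave along geodesics in $\{\sigma>0\}$. Any two points in one component of this set are joined by a geodesic inside that component.*

Examples include the complex Grassmannians, $SO(n)$ and $U(n)$ in their matrix embeddings (Ferus, 1980). Here we do not claim that the geodesic is shortest in $\mathcal N$.

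## 4. Analysis of Averaging Strategies

### 4.1. Averaging eigenvectors

Let $r=1$. We show in Appendix C.1 that, after sign-fixing, inputs from $\mathcal S$ have pairwise positive inner products.

Let $\psi$ be continuous on $[0,\pi/2)$ and positive away from $0$, with $\psi(t)/t\to1$ as $t\to0$. A *$\psi$-mean* of the sign-fixed inputs is a unit vector $w$ in the cone they generate such that
$$\sum_k\psi(t_k)\xi_k=0,\qquad\text{where } w_k=w\cos t_k+\xi_k\sin t_k. \tag{3}$$
Here $t_k\in[0,\pi/2)$, and $\xi_k$ is a unit vector orthogonal to $w$.

**Theorem 3.** *Every $\psi$-mean satisfies (2), for all $A$, all $K$ and all inputs in $\mathcal S$, if and only if*
$$\psi(t)\ge\tfrac12\sin2t\ \text{ on }(0,\tfrac\pi2)\qquad\text{and}\qquad\psi(t)\le\tfrac12\tan2t\ \text{ on }(0,\tfrac\pi4). \tag{4}$$
*In particular, for $r=1$, the sign-fixed average ($\psi=\sin t$) and the projector average ($\psi=\frac12\sin2t$) are lossless on $\mathcal S$.*

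For $A=v_1v_1^\top$ we have $\mathcal S=\{w:(v_1^\top w)^2>1/2\}$, so Lemma 6 of Huang and Pan is a special case. The theorem also covers robust means. Huber's choice $\psi(t)=\min\{t,c\}$ is lossless exactly when $c\ge1/2$.

### 4.2. Averaging eigenspaces

**Theorem 4.** *Let $r$ be arbitrary and $P_1,\dots,P_K\in\mathcal S$.*

1. *The geodesic average lies in $\mathcal S$ and satisfies $\Phi_j(\bar P)\ge\frac1K\sum_k\Phi_j(P_k)$ for every $j\le r$. In particular, it is lossless.*
2. *Suppose also that $\beta_0=\min_k\beta(P_k)$ exceeds $\gamma_0=\max_k\gamma(P_k)$. Then the projector average is unique, has $\beta(\bar P)\ge\beta_0$ and $\gamma(\bar P)\le\gamma_0$, and satisfies*
$$F(\bar P)\le\frac1K\sum_kF(P_k)-\frac{\beta_0-\gamma_0}{4K}\sum_k\|P_k-\bar P\|_F^2. \tag{5}$$

Combining this with Lemma 1 gives a deterministic guarantee for one-shot distributed PCA.

**Corollary 1.** *Let $P_k$ project onto the leading rank-$r$ eigenspace of a symmetric matrix $A_k$, where $\|A_k-A\|_2\le a<\delta/2$ for all $k$. Then the geodesic and projector averages satisfy (2). Moreover, (5) holds with $\beta_0-\gamma_0\ge\sqrt{\delta^2-4a^2}$.*

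Here $A$ may be the pooled or the population covariance. The hypothesis is the one under which Weyl's inequality keeps the local eigengaps open. Reaching a ball of radius $\sqrt{\delta/\lambda_1}$ through the Davis–Kahan bound would instead require $a\lesssim\delta\sqrt{\delta/\lambda_1}$.

The Procrustes average is the usual higher-rank version of sign-fixing. It does not inherit the guarantee, even for the squared sine error.

**Proposition 1.** *Let $d=3$, $r=2$, and let $A$ be a rank-two projector. For some $K$, there are inputs with $F(P_k)-F^*<\delta/4$ whose Procrustes average violates (2).*

### 4.3. Optimality of the region

**Theorem 5.** *Fix $d$, $r$ and $K\ge2$. Suppose an averaging rule is lossless on $\{F-F^*<\delta/4\}$ for every $A$. Then, for each $A$, every open set on which it is lossless is contained in $\mathcal S$. In particular, for $c>1/4$, no rule is lossless on $\{F-F^*<c\delta\}$ for every $A$.*

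### 4.4. Convergence of CEDRE

Let $r=1$, $A\succeq0$ and $f_k(w)=-\frac12w^\top A_kw$, with $A_k$ symmetric. Write $\nabla$ for the Riemannian gradient on the sphere. In one round of CEDRE, machine $k$ starts at the server's point $w_0=\tilde w$ and takes $m$ steps
$$w_{t+1}=\operatorname{Exp}_{w_t}(-\eta g_t),\qquad g_t=\nabla f_k(w_t)-(I-w_tw_t^\top)\big(\nabla f_k(\tilde w)-\nabla F(\tilde w)\big).$$
The server then combines the $K$ results. Let $\tilde w_s$ be its point after $s$ rounds.

**Theorem 6.** *Assume $\|A_k-A\|_2\le a$ for all $k$, and $F(\tilde w_0)-F^*<\delta/4$. Let $0<\eta\le1/(2\lambda_1)$ and $q=1-\eta\delta/2$, and assume $4a^2\eta^2m^2\le q^m$. Then, under each of options I, II and III,*
$$F(\tilde w_s)-F^*\le q^{ms}\big(F(\tilde w_0)-F^*\big).$$

For large enough $m$, the choice $\eta m=\min\{1/\delta,1/(3a)\}$ is admissible. It reaches error $\varepsilon$ in $O((1+a/\delta)\log(\delta/\varepsilon))$ rounds. If $a<\delta/2$, Lemma 1 shows that any local leading eigenvector is a valid starting point.

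## 5. Related Work

For $A\succeq0$, Huang and Pan (2020) prove convexity on the ball $\sin^2\theta\le\delta/(\lambda_1+\delta)$ in rank one. Alimisis and Vandereycken (2024) obtain the ball $\sin^2\theta_{\max}\le\delta/(\lambda_1+\lambda_r)$ in general rank. By Theorem 1, $\mathcal S$ contains the interiors of both. Gradient dominance and weak convexity hold on larger sets (Zhang et al., 2016; Alimisis et al., 2021). These properties compare a point only with the optimum, so they do not give (2).

Sign-fixed, projector and Procrustes averages were analyzed for distributed PCA by Garber et al. (2017), Fan et al. (2019) and Charisopoulos et al. (2021), respectively. Those works bound angular error through perturbation expansions.

The condition $\beta>\gamma$ is classical, as the separation hypothesis of the $\tan2\theta$ theorem (Davis & Kahan, 1970). We are not aware of an earlier proof that it defines a convex set.

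Our proof for the projector average uses the inertia argument of Ostrowski and Schneider (1962). The closure of Lyapunov inequalities under sums and the matrix sign function appears in Cohen and Lewkowicz (1997). Lemma 2 is the standard barrier argument, due to Calabi. The local descent estimate behind Theorem 6 adapts that of Huang and Pan.

## 6. Conclusion

The PCA objective is geodesically convex on the whole set where its Hessian is positive definite, and this set marks the limit of lossless averaging. For $r\ge2$, we leave open whether the projector average is lossless on all of $\mathcal S$ without the condition $\beta_0>\gamma_0$.

## References

- Alimisis, F., Davies, P., Vandereycken, B., and Alistarh, D. Distributed principal component analysis with limited communication. *NeurIPS*, 2021.
- Alimisis, F. and Vandereycken, B. Geodesic convexity of the symmetric eigenvalue problem and convergence of steepest descent. *J. Optim. Theory Appl.*, 2024.
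- Charisopoulos, V., Benson, A. R., and Damle, A. Communication-efficient distributed eigenspace estimation. *SIAM J. Math. Data Sci.*, 2021.
- Cohen, N. and Lewkowicz, I. Convex invertible cones and the Lyapunov equation. *Linear Algebra Appl.*, 1997.
- Davis, C. and Kahan, W. M. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.
- Edelman, A., Arias, T. A., and Smith, S. T. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.*, 1998.
- Fan, J., Wang, D., Wang, K., and Zhu, Z. Distributed estimation of principal eigenspaces. *Ann. Statist.*, 2019.
- Ferus, D. Symmetric submanifolds of Euclidean space. *Math. Ann.*, 1980.
- Garber, D., Shamir, O., and Srebro, N. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.
- Huang, L.-K. and Pan, S. J. Communication-efficient distributed PCA by Riemannian optimization. *ICML*, 2020.
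- Ostrowski, A. and Schneider, H. Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.*, 1962.
- Wong, Y.-C. Differential geometry of Grassmann manifolds. *Proc. Natl. Acad. Sci.*, 1967.
- Zhang, H., Reddi, S. J., and Sra, S. Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. *NeurIPS*, 2016.

## A. Riemannian Operators on the Grassmann Manifold

In the basis of (1), the geodesics through $P$ are
$$P(t)=e^{t\Omega}Pe^{-t\Omega},\qquad\Omega=\begin{pmatrix}0&-\Delta^\top\\ \Delta&0\end{pmatrix},$$
with speed $\|\Delta\|_F$ (Edelman et al., 1998). If all principal angles between two subspaces are below $\pi/2$, the shortest geodesic between them is unique. It rotates each principal vector to its partner at constant speed (Wong, 1967).

Let $u\in\operatorname{ran}P$ satisfy $Bu=\beta_uu$, and let $z\in\ker P$ satisfy $Cz=\gamma_zz$. Expanding $e^{t\Omega}$ to second order gives
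$$\begin{aligned}
\tfrac{d^2}{dt^2}\rho(e^{t\Omega}u)\big|_{t=0}&=-2(\Delta u)^\top(\beta_uI-C)(\Delta u),\\
\tfrac{d^2}{dt^2}\rho(e^{t\Omega}z)\big|_{t=0}&=2(\Delta^\top z)^\top(B-\gamma_zI)(\Delta^\top z).
\end{aligned} \tag{6}$$
Summing the first line over an orthonormal eigenbasis $u_i$ of $B$ shows that the Hessian form of $F$ is
$$\sum_i(\Delta u_i)^\top(\beta_{u_i}I-C)(\Delta u_i).$$
Its minimum over $\|\Delta\|_F=1$ is $\sigma(P)$.

**Lemma 2.** *Let $f$ be continuous on an interval. Suppose that near each interior point $t_0$ there is a smooth $h\ge f$ with $h(t_0)=f(t_0)$ and $h''(t_0)\le0$. Then $f$ is concave.*

*Proof.* Otherwise $f$ falls below its chord $\ell$ on some interval $[t_1,t_2]$. For small $\epsilon>0$, the function $f-\ell+\epsilon(t-t_1)(t_2-t)$ then has a minimum at an interior point $t_0$. Replacing $f$ by $h$ keeps $t_0$ a local minimum. Hence $h''(t_0)\ge2\epsilon$, a contradiction. □

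## B. Proof for Section 3

### B.1. Proof for Theorem 1

*Proof.* **Part 1.** Let $P_+,P_-\in\mathcal S$. If one of their principal angles were $\pi/2$, there would be unit vectors $u\in\operatorname{ran}P_+\cap\ker P_-$ and $z\in\operatorname{ran}P_-\cap\ker P_+$. Then $\rho(u)>\rho(z)>\rho(u)$, which is impossible. So the shortest geodesic is unique.

Let $M$ be its midpoint, and use the blocks (1) at $M$. There is a matrix $T$ such that
$$\operatorname{ran}P_\pm=\{(x,\pm Tx)\},\qquad\ker P_\pm=\{(\mp T^\top y,y)\}.$$
The singular values of $T$ are tangents of half principal angles, so $\|T\|_2<1$.

Choose any $\mu_\pm\in(\gamma(P_\pm),\beta(P_\pm))$. The form $A-\mu_\pm I$ is positive definite on $\operatorname{ran}P_\pm$ and negative definite on $\ker P_\pm$. That is,
$$\begin{aligned}
(B-\mu_\pm I)\pm(R^\top T+T^\top R)+T^\top(C-\mu_\pm I)T&\succ0,\\
T(B-\mu_\pm I)T^\top\mp(RT^\top+TR^\top)+(C-\mu_\pm I)&\prec0.
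\end{aligned}$$
Put $\mu=(\mu_++\mu_-)/2$, $X=B-\mu I$ and $Y=\mu I-C$. Averaging each line over the two signs cancels $R$ and leaves
$$X\succ T^\top YT,\qquad Y\succ TXT^\top. \tag{7}$$
Let $\kappa=\min\{\lambda_{\min}(X),\lambda_{\min}(Y)\}$. If $\kappa\le0$, then
$$X\succ\kappa T^\top T\succeq\kappa I,\qquad Y\succ\kappa TT^\top\succeq\kappa I.$$
In each chain, the first inequality uses (7) and the second uses $\|T\|_2<1$. This contradicts the definition of $\kappa$. Therefore $\gamma(M)<\mu<\beta(M)$, and $M\in\mathcal S$.

Letting $\mu_\pm$ tend to the ends of their intervals gives
$$\beta(M)\ge\tfrac12\big(\beta(P_+)+\beta(P_-)\big),\qquad\gamma(M)\le\tfrac12\big(\gamma(P_+)+\gamma(P_-)\big).$$
By repeated bisection, $\sigma$ is at least the linear interpolant of its endpoint values at every dyadic point of the geodesic. By continuity this holds at every point. Thus the geodesic lies in $\mathcal S$, and $\sigma$ is concave.

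**Part 2.** Strict convexity of $F$ follows from $\sigma>0$. For $\Phi_j$, fix a point $P=P(0)$ on a geodesic in $\mathcal S$. Let $u_1,\dots,u_j$ be orthonormal eigenvectors for the $j$ smallest eigenvalues of $B$, and set
$$h(t)=\sum_{i\le j}\rho(e^{t\Omega}u_i).$$
Ky Fan's minimum principle gives $h(t)\ge\Phi_j(P(t))$, with equality at $0$. Every eigenvalue of $B$ exceeds $\gamma(P)$, so (6) gives $h''(0)\le0$. Lemma 2 now applies.

**Part 3.** Suppose $\sigma\ge0$ near $P$ and $\beta(P)=\gamma(P)=\mu$. Take unit eigenvectors $u$ of $B$ and $z$ of $C$ for the eigenvalue $\mu$. For every $\Delta$ and all small $t$,
$$h(t):=\rho(e^{t\Omega}u)-\rho(e^{t\Omega}z)\ge\sigma(P(t))\ge0=h(0).$$
Hence $h'(0)=0$ and $h''(0)\ge0$. By (6),
$$h''(0)=-2(\Delta u)^\top(\mu I-C)(\Delta u)-2(\Delta^\top z)^\top(B-\mu I)(\Delta^\top z).$$
Both terms are nonpositive, so both vanish for every $\Delta$. Thus $B=\mu I$ and $C=\mu I$.

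The argument now applies to all unit vectors $u\in\operatorname{ran}P$ and $z\in\ker P$. Taking $\Delta=zu^\top$ gives $0=h'(0)=4z^\top Ru$. So $R=0$ and $A=\mu I$, contradicting $\delta>0$. □

### B.2. Proof for Lemma 1

*Proof.* **Part 1.** Order eigenvalues decreasingly. By Cauchy interlacing, the numbers $\lambda_i-\lambda_i(B)$ are nonnegative, and so are the numbers $\lambda_i(C)-\lambda_{r+i}$. Each family sums to $2(F(P)-F^*)<\delta/2$. Hence $\beta>\lambda_r-\delta/2=\mu_0$ and $\gamma<\lambda_{r+1}+\delta/2=\mu_0$.

**Part 2.** Shift both matrices so that $\mu_0=0$, and let $E=A-A'$. Let $u\in\operatorname{ran}P$ be a unit eigenvector of $B$ for $\beta$. Since $A'$ preserves $\operatorname{ran}P$, we have $Au=\beta u+(I-P)Eu$. Therefore
$$\frac{\delta^2}4\le\|Au\|^2=\beta^2+\|(I-P)Eu\|^2\le\beta^2+a^2-(u^\top Eu)^2.$$
The first inequality holds because $A$ has no eigenvalue in $(-\delta/2,\delta/2)$. The second uses $\|Eu\|\le a$ and $u\in\operatorname{ran}P$.

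Since $a<\delta/2$, we get $|\beta|>|u^\top Eu|$. Weyl's inequality gives $u^\top A'u>0$, so $\beta>u^\top Eu$. Together these force $\beta>0$, and then $\beta\ge\sqrt{\delta^2/4-a^2}$. For $\gamma$, apply the same argument to $-A$, $-A'$ and $I-P$. □

### B.3. Proof for Theorem 2

*Proof.* Let the function be $x\mapsto\langle\ell,x\rangle$. Denote the second fundamental form by $\mathrm{II}$ and the shape operators by $L_\nu$. The Hessian is $H=L_\xi$, where $\xi$ is the normal component of $\ell$.

Fix a geodesic in $\{\sigma>0\}$ with velocity $X$, and a time $t_0$. Let $Y$ be a parallel unit field along it with $HY=\sigma Y$ at $t_0$. Put $\nu=\mathrm{II}(Y,Y)$ and $h=\langle\ell,\nu\rangle$. Then $h\ge\sigma$, with equality at $t_0$.

Because $\mathrm{II}$ is parallel, $\nu$ is parallel in the normal bundle and $L_\nu X$ is parallel in the tangent bundle. Their Euclidean derivatives are $\nu'=-L_\nu X$ and $(L_\nu X)'=\mathrm{II}(X,L_\nu X)$. Hence
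$$h''=-\langle HX,L_\nu X\rangle.$$

Let $\mathcal R$ and $\mathcal R^\perp$ be the tangent and normal curvature tensors. The Gauss equation gives
$$\langle L_\nu Z,Z\rangle=\langle\mathcal R(Y,Z)Z,Y\rangle+\|\mathrm{II}(Y,Z)\|^2\ge0.$$
At $t_0$ we also have
$$\begin{aligned}
\langle[L_\nu,H]Z,Z'\rangle&=\langle\mathcal R^\perp(Z,Z')\nu,\xi\rangle\\
&=2\langle\mathrm{II}(\mathcal R(Z,Z')Y,Y),\xi\rangle\\
&=2\sigma\langle\mathcal R(Z,Z')Y,Y\rangle=0.
\end{aligned}$$
The first equality is the Ricci equation. The second uses that $\mathrm{II}$ is parallel, and the third uses $HY=\sigma Y$. So $H$ and $L_\nu$ are commuting positive semidefinite operators, and $h''(t_0)\le0$. Lemma 2 gives concavity.

Two points of one component are joined by a piecewise smooth path in the compact set $\{\sigma\ge c\}$, for some $c>0$. Take a shortest path between them within this set. By concavity, the set contains the shortest geodesic of $\mathcal N$ between any two of its points that are close enough. The path is therefore a geodesic of $\mathcal N$. □

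## C. Proof for Section 4

### C.1. Proof for Theorem 3

*Proof.* For orthonormal $w,\xi$, let $f(t)=F(w\cos t+\xi\sin t)$. With $g=-w^\top A\xi$ and $h=\rho(w)-\rho(\xi)$,
$$f(t)-f(0)=\frac g2\sin2t+\frac h2\sin^2t,\qquad f''(t)=h\cos2t-2g\sin2t. \tag{8}$$

Taking $w=v_1$ gives $g=0$ and $h>0$. So every line in $\mathcal S$ makes an angle below $\pi/4$ with $v_1$. Consequently, the vectors in
$$\mathcal S^+=\{w\in\mathcal S:\ v_1^\top w>0\}$$
have pairwise positive inner products. Up to a common sign, sign-fixing places all inputs in $\mathcal S^+$. By Theorem 1, the cone over $\mathcal S^+$ is convex, so every $\psi$-mean $w$ lies in $\mathcal S^+$.

**Sufficiency.** Apply (8) with $\xi=\xi_k$ and $t=t_k>0$. Both endpoints lie in $\mathcal S$, so
$$h>0,\qquad h\cos2t>2g\sin2t. \tag{9}$$
If $g\le0$, then $f(t)-f(0)\ge\frac g2\sin2t\ge g\psi(t)$. If $g>0$, then (9) forces $t<\pi/4$ and $h>2g\tan2t$. Hence
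$$f(t)-f(0)\ge\frac g2\big(\sin2t+2\tan2t\,\sin^2t\big)=\frac g2\tan2t\ge g\psi(t).$$
In both cases the last inequality uses (4). Summing over $k$ and using (3), we obtain
$$\sum_k\big(F(w_k)-F(w)\big)\ge-w^\top A\sum_k\psi(t_k)\xi_k=0.$$

**Necessity.** Fix $t\in(0,\pi/2)$ and any pair $(g,h)$ satisfying (9). Choose $A$ to realize this pair on $\operatorname{span}\{w,\xi\}$ and to be a large negative multiple of the identity on the complement. Then $\sigma=f''$ along the circle, so the points at angles $0$ and $t$ lie in $\mathcal S$.

For large $K$, choose $\epsilon_K\to0$ with $(K-1)\psi(\epsilon_K)=\psi(t)$. Place one input at angle $t$ and the others at angle $-\epsilon_K$. For large $K$ these inputs lie in $\mathcal S$, and $w$ is a $\psi$-mean of them. Inequality (2) reads
$$f(t)-f(0)+(K-1)\big(f(-\epsilon_K)-f(0)\big)\ge0.$$
Since $(K-1)\epsilon_K\to\psi(t)$, the limit is $f(t)-f(0)\ge g\psi(t)$. Taking $g=-1$ and $h\downarrow0$ gives the lower bound in (4). For $t<\pi/4$, taking $g=1$ and $h\downarrow2\tan2t$ gives the upper bound.

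**The two examples.** The normalized sum lies in the cone and satisfies $\sum_k\xi_k\sin t_k=0$. The leading eigenvector of $\sum_kw_kw_k^\top$ satisfies $\sum_k\xi_k\sin t_k\cos t_k=0$. It lies in the cone by the Perron–Frobenius theorem, applied to the positive Gram matrix of the inputs. Both choices of $\psi$ satisfy (4). □

**Remark:** On the whole cap $(v_1^\top w)^2>1/2$, option II increases the mean of $F-F^*$ by a factor of at most $2$. Indeed, the form $x^\top(\lambda_1I-A)x$ is convex, and the mean of the sign-fixed inputs has squared norm above $1/2$. So the loss does not grow with $\lambda_1/\delta$ even there.

### C.2. Proof for Theorem 4

*Proof.* **Part 1.** Let $\bar P_k$ be the point reached after $k$ inputs. By Theorem 1 it lies in $\mathcal S$, and
$$\Phi_j(\bar P_k)\ge\frac{k-1}k\Phi_j(\bar P_{k-1})+\frac1k\Phi_j(P_k).$$
Induction on $k$ gives the claim.

**Part 2.** Fix $\mu\in(\gamma_0,\beta_0)$ and set $H=A-\mu I$. By interlacing, $H$ has $r$ positive and $d-r$ negative eigenvalues. In the blocks at $P_k$,
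$$(2P_k-I)H+H(2P_k-I)=2\operatorname{diag}(B-\mu I,\ \mu I-C)\succ0.$$
Let $\Pi=\frac1K\sum_kP_k$ and $X=2\Pi-I$. Averaging gives $XH+HX\succ0$, so $X$ is invertible.

Let $\bar P$ be the positive spectral projector of $X$, and let $X_+,H_+$ be the compressions to its range. Then $X_+\succ0$ and $X_+H_++H_+X_+\succ0$. Testing on the eigenvectors of $H_+$ shows that $H_+\succ0$. In the same way, $H$ is negative definite on $\ker\bar P$.

Thus $\bar P$ has rank $r$ and is the unique projector average. Since $\mu$ was arbitrary, $\beta(\bar P)\ge\beta_0$ and $\gamma(\bar P)\le\gamma_0$.

In the blocks at $\bar P$, we have $\bar P-\Pi=\operatorname{diag}(Y_+,-Y_-)$ with $Y_\pm\succeq0$. Both $Y_\pm$ have trace
$$\tau=r-\operatorname{tr}(\bar P\Pi)=\frac1{2K}\sum_k\|P_k-\bar P\|_F^2.$$
Therefore
$$\frac1K\sum_kF(P_k)-F(\bar P)=\frac12\big(\operatorname{tr}(BY_+)-\operatorname{tr}(CY_-)\big)\ge\frac{\beta_0-\gamma_0}2\,\tau,$$
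which is (5). □

### C.3. Proof for Proposition 1

*Proof.* After a shift, $A=-vv^\top$ for a unit vector $v$. A plane with unit normal $n$ has $F-F^*<\delta/4$ exactly when $(n^\top v)^2>1/2$. Take the reference plane $P_1$ to have normal $e_3$, at an angle in $(0,\pi/4)$ from $v$.

Let $n$ have polar angle $\phi\in(0,\pi/2)$ and longitude $\vartheta$. Let $e_\phi,e_\vartheta$ be the unit coordinate directions at $n$, and let $J$ be the planar rotation by $\pi/2$. The basis of $n^\perp$ aligned with $[e_1,e_2]$ is $W=[e_\phi,e_\vartheta]e^{-\vartheta J}$. Along a unit-speed curve $n(t)$,
$$\dot W=ny^\top+\omega WJ,\qquad y=-W^\top\dot n,\qquad\omega=(\cos\phi-1)\dot\vartheta. \tag{10}$$

Write two aligned bases as $\bar W\pm D$, and put $U=\bar W(\bar W^\top\bar W)^{-1/2}$. Since $\bar W^\top\bar W+D^\top D=I$, the gain in $\operatorname{tr}(AP)$ from averaging them is
$$\operatorname{tr}(DU^\top AUD^\top)-\operatorname{tr}(D^\top AD)=\|D^\top v\|^2-\|DU^\top v\|^2.$$
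For the bases at $n(\pm\epsilon)$, this equals $\epsilon^2Q+o(\epsilon^2)$. By (10), with $c=n^\top v$ and $p=W^\top v$,
$$Q=c^2-(y^\top p)^2+2c\,\omega\,y^\top J^\top p.$$

Choose $n$ at angle exactly $\pi/4$ from $v$ and outside $\operatorname{span}\{v,e_3\}$. Let $\chi$ be the signed angle from $p$ to $y$. Then
$$Q=\tfrac12\sin^2\chi-\omega(\chi)\sin\chi.$$
At $\chi=0$, the velocity is tangent to the great circle through $n$ and $v$. This circle is not a meridian, so $\omega(0)\ne0$. Hence $Q<0$ for some small $\chi$.

By continuity, $Q$ stays negative when $n$ is moved slightly towards $v$. For small $\epsilon$, the planes with normals $n(\pm\epsilon)$ then satisfy $F-F^*<\delta/4$ and have negative gain. Use $P_1$ and $L$ copies of each of them as inputs. As $L\to\infty$, the gain tends to this negative number. □

### C.4. Proof for Theorem 5

*Proof.* Let $\mathcal O$ be an open set not contained in $\mathcal S$. By Theorem 1, it contains a point $P$ with $\sigma(P)<0$. Choose unit vectors $u\in\operatorname{ran}P$ and $z\in\ker P$ with $\rho(u)<\rho(z)$. Define
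$$u_t=u\cos t+z\sin t,\qquad Q_+=P-uu^\top,\qquad Q_-=I-P-zz^\top,$$
and let $P(t)=Q_++u_tu_t^\top$. For small $s>0$, give the rule the inputs $P(s)$, $P(-s)$ and $K-2$ copies of $P$. All lie in $\mathcal O$. Let $\bar P$ be the output.

The rule returns the same output when the matrix is
$$A'=LQ_++u_\phi u_\phi^\top-LQ_-,\qquad L\ge1,\quad|\phi|<\pi/4-s.$$
This matrix has eigengap $1$. Its objective error at each input $P(t)$ is $\frac12\sin^2(t-\phi)<\frac14$, so (2) holds for $A'$.

Letting $L\to\infty$ forces $\operatorname{tr}(Q_+\bar P)=r-1$ and $\operatorname{tr}(Q_-\bar P)=0$. Hence $\bar P=P(\tau)$ for some $\tau$. Put $\kappa=1-\frac4K\sin^2s$ and $\zeta=\cos2\tau-\kappa$. Inequality (2) for $A'$ becomes
$$\zeta\cos2\phi+\sin2\tau\sin2\phi\ge0.$$
Letting $\phi\to\pm(\pi/4-s)$ gives $|\sin2\tau|\le\zeta\tan2s$. In particular $\zeta\ge0$. Equality would give $\sin2\tau=0$ and $\cos2\tau=\kappa\in(0,1)$, which is impossible. So $\zeta>0$.

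For the original matrix, $\operatorname{tr}(AP(t))=c_0+c_1\cos2t+c_2\sin2t$, with $c_1=(\rho(u)-\rho(z))/2<0$. Therefore
$$\operatorname{tr}(A\bar P)-\frac1K\sum_k\operatorname{tr}(AP_k)=c_1\zeta+c_2\sin2\tau\le\zeta\big(c_1+|c_2|\tan2s\big).$$
This is negative for small $s$, so (2) fails on $\mathcal O$.

For the last statement, start at the optimum and rotate $v_r$ by $\pi/4$ towards $v_{r+1}$. The resulting point has $F-F^*=\delta/4$ and $\sigma=0$. So for $c>1/4$, the open set $\{F-F^*<c\delta\}$ is not contained in $\mathcal S$. □

### C.5. Proof for Theorem 6

*Proof.* Fix a machine and a round that starts with $F(\tilde w)-F^*<\delta/4$. Put $E=A_k-A$ and $e_t=F(w_t)-F^*$. Direct substitution gives
$$g_t-\nabla F(w_t)=-(I-w_tw_t^\top)\big[E(w_t-\tilde w)+(\tilde w^\top E\tilde w)\tilde w\big].$$
Its norm is at most $2a$ times the spherical distance from $w_t$ to $\tilde w$. That distance is at most $\eta\sum_{j<t}\|g_j\|$, so
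$$\|g_t-\nabla F(w_t)\|^2\le4a^2\eta^2t\sum_{j<t}\|g_j\|^2. \tag{11}$$

The relation $(A-\lambda_1I)(A-\lambda_2I)\succeq0$ gives Temple's inequality. Whenever $e_t\le\delta/4$, it yields
$$\|\nabla F(w_t)\|^2\ge\big(\lambda_1-\rho(w_t)\big)\big(\rho(w_t)-\lambda_2\big)=2e_t(\delta-2e_t)\ge\delta e_t. \tag{12}$$
For such $t$,
$$\begin{aligned}
e_{t+1}&\le e_t-\eta\langle\nabla F(w_t),g_t\rangle+\tfrac12\eta^2\lambda_1\|g_t\|^2\\
&\le e_t-\tfrac\eta2\|\nabla F(w_t)\|^2+\tfrac\eta2\|g_t-\nabla F(w_t)\|^2-\tfrac\eta4\|g_t\|^2\\
&\le qe_t+2a^2\eta^3t\sum_{j<t}\|g_j\|^2-\tfrac\eta4\|g_t\|^2.
\end{aligned}$$
The first inequality holds because the Hessian of $F$ is at most $\lambda_1$ when $A\succeq0$. The second uses polarization and $\eta\lambda_1\le1/2$. The third uses (11) and (12).

Suppose $T\le m$ and $e_0,\dots,e_{T-1}<\delta/4$. Unrolling the recursion gives
$$e_T\le q^Te_0+\eta\Big(a^2\eta^2m^2-\frac{q^m}4\Big)\sum_{j<T}\|g_j\|^2\le q^Te_0.$$
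By induction on $T$, every machine ends with $e_m\le q^me_0<\delta/4$.

By Lemma 1, all local outputs lie in $\mathcal S$. The server's new point therefore has error at most $q^me_0$. This is immediate for option I, follows from Theorem 3 for option II, and follows from Theorem 4 for option III. Induction over the rounds completes the proof. □
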